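# HOW FAR MUST THE WEIGHTS MOVE? NEAR-OPTIMAL TRANSPORTATION MAPPINGS FROM GAUSSIAN INITIALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how far the weights of a wide shallow network must move from Gaussian initialization in order to approximate a given function. The outer signs are frozen, the activation is 1-Lipschitz and vanishes at zero, and the data lie in the unit ball. For every target and every output scale $\alpha$, from the mean-field scale to that of the neural tangent kernel, the least root-mean-square movement is bounded above and below by one explicit convex functional, minimized over signed measures that approximate the target. The bounds match up to a universal constant, a factor $2$ in $\alpha$, and explicit sampling errors, none of which involves the dimension.

The proof rests on a two-sided form of Talagrand's transport inequality. For every probability measure with finite second moment, the squared $W_2$ distance to the Gaussian lies between $2$ and $8$ times the integral of the relative entropy along the Ornstein–Uhlenbeck flow, and Föllmer's coupling attains $W_2$ within a factor $2$. The same coupling attains $W_p$ within a factor $O(p^{3/2})$ for every $p\ge4$, in every dimension. This characterizes the largest movement of a single node up to logarithmic factors and sampling errors.

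## 1 MAIN RESULT AND OVERVIEW

A shallow network of even width $m$ and output scale $\alpha>0$ computes

$$F(x;\tau):=\frac{\alpha}{m}\sum_{j=1}^m s_j\,\sigma(\tau_j^\top x). \tag{1.1}$$

The signs $s_j=(-1)^j$ are frozen, a bias may be folded into $x\in\mathbb R^d$, and the weights $\tau_j$ start at independent standard Gaussian vectors $w_j$. Taking $\alpha=1$ gives the mean-field scaling (Chizat & Bach, 2018; Mei et al., 2018). Taking $\alpha=\epsilon\sqrt m$ gives the scaling of the *neural tangent kernel (NTK)* (Jacot et al., 2018).

In the second scaling, Ji, Telgarsky & Xian (2020) approximate a target $f$ by moving each weight a distance $B_{f,\epsilon}/\alpha$. They build a *transport mapping* from initial to final weights for the infinite-width linearized network, truncate it, and sample from it. This gives upper bounds on $B_{f,\epsilon}$ for several classes of targets. They ask whether truncation is avoidable, and they observe that transports also appear in mean-field theory, without connecting the two uses.

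Behind these remarks is a basic question. For a given target and a given scale, what is the least possible movement, and which transport achieves it?

**Contribution.** This work answers the question for the network in eq. (1.1), with no linearization and no truncation.

- One functional $J_\alpha$ bounds the root-mean-square movement from both sides, up to a universal constant, a factor $2$ in $\alpha$, and sampling errors (Theorem 1.4). It is an entropy summed over all levels of noise added to the weights.
- One explicit randomized transport from the Gaussian is near-optimal for every target measure, simultaneously in $W_2$ and in every $W_p$ with $p\ge4$ (Theorem 1.6). Large $p$ controls the movement of the worst node (Corollary 3.7). The case $p=2$ gives the mean squared distance from a Gaussian initialization to any closed set of weights, and so applies to any architecture (Corollary 3.2).
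- The regime between the NTK and the mean-field limit is more than a mixture of the two. In each fixed dimension $d\ge4$, exact representation of some simple functions by infinitely wide ReLU networks is polynomially cheaper than any split into an NTK part and a Barron part predicts (Proposition 3.8).

These are statements about approximation. No claim is made that gradient descent finds the transports.

### 1.1 Main result

Throughout, $G$ is the standard Gaussian law on $\mathbb R^d$, and $P$ is a probability measure on the unit ball. The activation $\sigma$ is 1-Lipschitz with $\sigma(0)=0$. All measures on weights are finite and have finite second moments. The letter $C$ denotes a universal constant that may change between lines, and $\|\cdot\|_p$ is the $L_p$ norm of the Euclidean or Frobenius length.

The quantity of interest is the least movement, multiplied by $\alpha$ to match the normalization of $B_{f,\epsilon}$:

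$$\widehat B_\alpha(f,\epsilon):=\inf\Big\{\alpha\Big(\frac1m\sum_j|\tau_j-w_j|^2\Big)^{1/2}\ :\ \|F(\cdot;\tau)-f\|_{L_2(P)}\le\epsilon\Big\}. \tag{1.2}$$

A signed measure $\nu$ on weights represents the function $f_\nu(x):=\int\sigma(w^\top x)\,\mathrm d\nu(w)$. For $t>0$, send each point $w$ to $e^{-t}w+\sqrt{1-e^{-2t}}\,\xi$ with $\xi\sim G$, and let $\nu_t$ be the density with respect to $G$ of the resulting measure. Write $|\nu|_t$ for the same construction applied to the total variation measure $|\nu|$. With $\psi(z):=(1+|z|)\ln(1+|z|)-|z|$, define

$$J_\alpha(\nu)^2:=\alpha^2\int_0^\infty\mathbb E_G\Big[\psi\Big(\frac{\nu_t}{\alpha}\Big)+\psi\Big(\Big(\frac{|\nu|_t}{\alpha}-1\Big)_+\Big)\Big]\,\mathrm dt. \tag{1.3}$$

As with Barron and RKHS norms, the value on a function is an infimum over representations: $J_\alpha(f,\epsilon):=\inf\{J_\alpha(\nu):\|f_\nu-f\|_{L_2(P)}\le\epsilon\}$.

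**Theorem 1.4.** *Fix $f\in L_2(P)$, $\epsilon\ge0$, $\alpha>0$, $\delta\in(0,1)$ and an even width $m$. Put $J:=J_\alpha(f,\epsilon)$ and $\rho:=\alpha\big(1+\sqrt{2\ln(1/\delta)}\big)/\sqrt m$. With probability at least $1-2\delta$ over the initial weights,*

$$\widehat B_\alpha(f,\epsilon)\ \ge\ J-\rho\qquad\text{and}\qquad \widehat B_{2\alpha}\Big(f,\ \epsilon+\frac{6\alpha+100J}{\sqrt m}\Big)\ \le\ 100J+2\rho .$$

The function $\psi$ is quadratic near zero and grows like $|z|\ln|z|$. So eq. (1.3) chooses between a kernel cost and a nearly linear cost, separately at each location in weight space and each noise level. Its second term charges for crowding, which occurs where $\nu$ asks for more nodes than the initialization provides.

For example, suppose $\nu$ has a mean-zero density bounded in magnitude by $\alpha$. Then the crowding term vanishes. A Hermite expansion shows that $\mathcal T:=\int_0^\infty\nabla\nu_t\,\mathrm dt$ is an NTK transport mapping for $f_\nu$, and that $\frac3{16}\|\mathcal T\|_2^2\le J_\alpha(\nu)^2\le\frac14\|\mathcal T\|_2^2$.

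Theorem 1.4 comes from a general fact about the Gaussian. Given a probability measure $\mu$, draw $X_1\sim\mu$ and let $(X_r)_{r\in[0,1]}$ be a Brownian bridge from $0$ to $X_1$, with natural filtration $(\mathcal F_r)$. Define

$$v_r:=\frac{\mathbb E[X_1\mid\mathcal F_r]-X_r}{1-r},\qquad \beta_r:=X_r-\int_0^r v_s\,\mathrm ds. \tag{1.5}$$

Then $\beta$ is a Brownian motion, so $(\beta_1,X_1)$ couples $G$ with $\mu$. This is *Föllmer's coupling*. Its drift is a rescaled score of the noised measure, as in a denoising diffusion. Finally, set

$$\mathcal E(\mu):=\int_0^\infty\mathbb E_G[\mu_t\ln\mu_t]\,\mathrm dt,\qquad S_p(\mu):=\Big\|\Big(2\int_0^1(1-r)|v_r|^2\,\mathrm dr\Big)^{1/2}\Big\|_p ,$$

and let $W_p$ denote the Wasserstein distance of order $p$.

**Theorem 1.6.** *For every $d$ and every probability measure $\mu$ on $\mathbb R^d$ with finite second moment,*

$$2\,\mathcal E(\mu)\ \le\ W_2(\mu,G)^2\ \le\ \|X_1-\beta_1\|_2^2\ =\ S_2(\mu)^2\ \le\ 8\,\mathcal E(\mu).$$

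*If $p\ge4$ and $\mu$ has a finite $p$-th moment, then*

$$\frac{S_p(\mu)}{Cp}\ \le\ W_p(\mu,G)\ \le\ \|X_1-\beta_1\|_p\ \le\ C\min\big\{p\,S_p(\mu),\ p^{3/2}\,W_p(\mu,G)\big\}.$$

No density, convexity or smoothness is assumed of $\mu$.

Related work is discussed next. Section 2 passes between finite and infinite width in both directions. Section 3 builds the transports and explains why they are near-optimal. Section 4 lists open problems, and Appendix A contains the proofs.

### 1.2 Further related work

**Approximation literature.** The two ends of the range of scales have well-known descriptions. Very large scales give an RKHS norm, and vanishing initialization gives a variation, or Barron, norm (Barron, 1993; Bach, 2017; Ongie et al., 2020).

The closest work on the range between them is by Neumayer, Chizat & Unser (2024). For 2-homogeneous networks, they express distance from initialization through unbalanced optimal transport and show that it interpolates between the two ends. The present work treats frozen outer signs and evaluates the transport problem itself, with dimension-free constants.

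**Optimization literature.** Chizat, Oyallon & Bach (2019) identified the output scale as the cause of lazy training. For diagonal linear networks, Woodworth et al. (2020) computed the implicit bias at every scale, and their scalar potential is within constant factors of $\psi$. Tzen & Raginsky (2020) brought the Föllmer drift to shallow networks, as the solution of an entropy-regularized problem. Theorem 1.6 shows that this drift is also near-optimal for the distance moved.

**Transport literature.** Talagrand (1996) bounds $W_2(\mu,G)^2$ by the relative entropy, and Otto & Villani (2000) derive this by following the Ornstein–Uhlenbeck flow. Peyre (2018) and Ledoux (2017) bound Wasserstein distances by negative Sobolev norms. For $d\ge2$ and $p\ge2$, the entropy and these Sobolev norms are infinite for every discrete measure. Matching Sobolev or Besov lower bounds assume bounded densities (Peyre, 2018; Niles-Weed & Berthet, 2022).

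The process in eq. (1.5) is due to Föllmer (1985). Lehec (2013) used it to prove Talagrand's inequality, and the quadratic cost of the coupling appears in Eldan, Mikulincer & Zhai (2020) and Mikulincer (2021). Thus the upper bound for $p=2$ in Theorem 1.6 is a rewriting of known identities. The lower bound for $p=2$ follows by integrating the evolution variational inequality (Ambrosio, Gigli & Savaré, 2008).

For $p=2$, the contribution is the observation that these two bounds meet. The cases $p\ge4$ and the formula for signed measures require new arguments. The former can be viewed as a nonlinear counterpart of the Gaussian Littlewood–Paley theory of Meyer (1984).

## 2 SAMPLING, AND ITS CONVERSE

At infinite width, the positive nodes are transported from $G$ to some probability measure $\mu^+$, and the negative nodes to some $\mu^-$. The network then computes $f_\nu$ with $\nu=\frac\alpha2(\mu^+-\mu^-)$. The least cost of reaching $\nu$ is

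$$B_\alpha(\nu)^2:=\frac{\alpha^2}{2}\inf\Big\{W_2(\mu^+,G)^2+W_2(\mu^-,G)^2\ :\ \nu=\tfrac\alpha2(\mu^+-\mu^-)\Big\}. \tag{2.1}$$

Let $B_\alpha(f,\epsilon)$ be the infimum of $B_\alpha(\nu)$ subject to $\|f_\nu-f\|_{L_2(P)}\le\epsilon$.

Sampling turns a transport into a finite network, as in Ji et al. (2020). The step can also be reversed. Move each initialization to its nearest good network, and then inspect one node chosen at random. Its initial and final weights form a transport from $G$, and the resulting function is an average of good networks.

**Lemma 2.2.** *Let $\rho$ be as in Theorem 1.4. With probability at least $1-\delta$,*

$$\widehat B_\alpha(f,\epsilon)\ge B_\alpha(f,\epsilon)-\rho.$$

*For any given $b>B_\alpha(f,\epsilon)$, with probability at least $1-\delta$,*

$$\widehat B_\alpha\Big(f,\ \epsilon+\frac{2(\alpha+b)}{\sqrt m}\Big)\le 2b+\alpha\sqrt{\frac{2\ln(1/\delta)}m}.$$

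It remains to evaluate eq. (2.1).

## 3 CONSTRUCTING NEAR-OPTIMAL TRANSPORT MAPPINGS

### 3.1 A transport via Brownian bridges

Föllmer's coupling defines a randomized transport mapping: an initial weight $w$ is sent to a draw of $X_1$ conditioned on $\beta_1=w$.

Let $\mathbb P$ be the law of $X$, and let $\mathbb Q$ be Wiener measure. For $r=e^{-2t}<1$, the density of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal F_r$ is $M_r:=\mu_t(X_r/\sqrt r)$. Write $\Phi(y):=y\ln y-y+1$, and let

$$V_r:=\mathbb E_{\mathbb P}\Big[2\int_r^1(1-s)|v_s|^2\,\mathrm ds\ \Big|\ \mathcal F_r\Big].$$

The second part of the next lemma says that $V_r$ is the cost still to be paid after time $r$, and that the coupling stays near-optimal when restarted. Both later subsections depend on this.

**Lemma 3.1.**

1. *The first display of Theorem 1.6 holds, and $S_2(\mu)^2=4\int_0^1\mathbb E_{\mathbb Q}\Phi(M_r)\,\mathrm dr$.*
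2. *Let $T$ be a stopping time. On $\{T<1\}$, let $\mu^T$ be the $\mathbb P$-law of $X_1$ given $\mathcal F_T$, and put $G^T:=\mathcal N(X_T,(1-T)I)$. Then*

$$V_T=\mathbb E_{\mathbb P}\Big[\Big|\int_T^1v_r\,\mathrm dr\Big|^2\,\Big|\,\mathcal F_T\Big]=4\,\mathbb E_{\mathbb Q}\Big[\int_T^1\Phi\Big(\frac{M_r}{M_T}\Big)\mathrm dr\,\Big|\,\mathcal F_T\Big],$$

$$W_2(\mu^T,G^T)^2\le V_T\le4\,W_2(\mu^T,G^T)^2 .$$

One consequence makes no reference to shallow networks.

**Corollary 3.2.** *Let $\mathcal S\subseteq\mathbb R^d$ be closed and nonempty, and let $\mathcal E(\mathcal S)$ be the infimum of $\mathcal E(\mu)$ over probability measures on $\mathcal S$. Then*

$$2\,\mathcal E(\mathcal S)\ \le\ \mathbb E_{w\sim G}\operatorname{dist}(w,\mathcal S)^2\ \le\ 8\,\mathcal E(\mathcal S).$$

Here $w$ can be the entire parameter vector of a deep network, in units of its initial standard deviations, and $\mathcal S$ the set of parameters that solve a task. PAC-Bayes analyses bound the relative entropy of a noised solution by its squared distance from initialization (Dziugaite & Roy, 2017). Corollary 3.2 gives a converse, in which the solution is random and all noise levels are counted.

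### 3.2 Transports for signed measures

To evaluate eq. (2.1), one must choose $\mu^\pm$. At scale $2\alpha$, the choices are $\mu^\pm=\bar\mu\pm\nu/(2\alpha)$, where $\bar\mu$ is a probability measure that dominates $|\nu|/(2\alpha)$. The task is to find such a majorant close to $G$.

The majorant is built by a stopping rule. Run a Brownian motion without drift until the local demand for nodes reaches a threshold, and only then switch on the Föllmer drift.

**Lemma 3.3.** *Let $\lambda$ be a nonnegative measure of mass at most $1$. There is a probability measure $\bar\mu\ge\lambda/2$ with*

$$W_2(\bar\mu,G)^2\le25\int_0^\infty\mathbb E_G\,\psi\big((\lambda_t-1)_+\big)\,\mathrm dt .$$

Subtracting a measure has no simple effect on a Wasserstein distance, but its effect on $\mathcal E$ can be bounded pointwise. Passing from $W_2$ to $\mathcal E$ and back gives the formula at infinite width.

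**Lemma 3.4.** *For every signed measure $\nu$ and every $\alpha>0$,*

$$J_\alpha(\nu)\le B_\alpha(\nu)\qquad\text{and}\qquad B_{2\alpha}(\nu)\le50\,J_\alpha(\nu).$$

### 3.3 Higher moments, and the movement of a single node

For $p\ge4$, the plan is to bound the remaining cost $V_r$ at all times at once. Fix any coupling $(w,w+u)$ of $G$ and $\mu$. Extend $\mathbb P$ and $\mathbb Q$ so that $(w,u)$ has this law under both. Given $(w,u)$, let $X$ be a bridge to $w+u$ under $\mathbb P$, and a bridge to $w$ under $\mathbb Q$. Define

$$\theta_r:=\frac r{1-r},\qquad Z_r:=\frac{X_r-rw}{1-r},\qquad \ell_r:=u^\top Z_r-\frac{\theta_r|u|^2}2 .$$

Then $\ell_r$ is the log-likelihood ratio of the two bridges up to time $r$. Its small and large values are measured by

$$g_r:=\mathbb E_{\mathbb Q}\big[(u^\top Z_r)^2+\theta_r|u|^2\,\big|\,\mathcal F_r\big],\qquad h_r:=\mathbb E_{\mathbb P}\big[\ell_r\mathbb 1[\ell_r>1]\,\big|\,\mathcal F_r\big].$$

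**Lemma 3.5.** *For each $r\in(0,1)$, almost surely,*

$$V_r\le8\,\mathbb E_{\mathbb P}\big[|u|^2\,\big|\,\mathcal F_r\big]+16(1-r)\Big(3h_r+7g_r\mathbb 1[M_r\le2e]\Big).$$

The indicator matters. The process $g$ is naturally estimated under $\mathbb Q$, and it is only needed where $\mathbb P$ is at most a constant times $\mathbb Q$.

**Lemma 3.6.** *For $q\ge2$, with suprema over rational $r\in(0,1)$,*

$$\Big\|\sup_r(1-r)h_r\Big\|_{L_q(\mathbb P)}+\Big\|\sup_r(1-r)g_r\Big\|_{L_q(\mathbb Q)}\le Cq\,\|u\|_{2q}^2 .$$

The bound on $g$ cannot come from pointwise domination. By the law of the iterated logarithm, $\sup_r(1-r)(u^\top Z_r)^2$ is infinite whenever $u\neq0$. The proof instead uses cancellation between noise levels after conditioning.

Together with standard martingale inequalities, these lemmas prove Theorem 1.6. Taking $p$ logarithmic in $m$ then treats the largest movement of any node, which is the quantity studied by Ji et al. (2020).

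**Corollary 3.7.** *Let $p:=\max\{4,\ln(m/\delta)\}$. Let $\Sigma(\epsilon)$ be the infimum of $\max_\pm S_p(\mu^\pm)$ over pairs with finite $p$-th moments whose infinite-width network at scale $\alpha$ is within $\epsilon$ of $f$.*

1. *For any $S>\Sigma(\epsilon)$, with probability at least $1-2\delta$, there are weights with $\max_j|\tau_j-w_j|\le CpS$ and error at most $\epsilon+\alpha(1+S)/\sqrt{\delta m}$.*
2. *Suppose that, with probability at least $1-\delta$, there are weights with $\max_j|\tau_j-w_j|\le R$ and error at most $\epsilon$. Then*
$$\Sigma\big(\epsilon+\delta\|f\|_{L_2(P)}+\alpha\sqrt{\delta/m}\big)\le CpR.$$

### 3.4 A regime between the NTK and the Barron norm

Let $\sigma$ be the ReLU. The NTK norm $\|g\|_{\mathcal H}$ is the infimum of $\|\mathcal T\|_{L_2(G)}$ over mappings with $g(x)=\mathbb E_G[\mathcal T(w)^\top x\,\sigma'(w^\top x)]$. The Barron norm $\|h\|_{\mathcal B}$ is the infimum of $\int|w|\,\mathrm d|\nu|$ over measures with $f_\nu=h$.

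There are two obvious ways to build a function. One is to move all nodes slightly, and the other is to relocate a fraction of order $1/\alpha$ entirely. Mixing them suggests that, in fixed dimension and for large $\alpha$, the squared cost should behave like

$$I_\alpha(f):=\inf_{f=g+h}\ \|g\|_{\mathcal H}^2+\alpha\|h\|_{\mathcal B}.$$

This guess misses a continuum of intermediate moves, which the integral over $t$ in eq. (1.3) records.

**Proposition 3.8.** *Let $\sigma$ be the ReLU, let $P$ be uniform on the unit sphere, and let $f(x)=(x_1^2+\dots+x_k^2)^{1/2}$ with $1\le k\le d-3$. As $\alpha\to\infty$, with constants depending on $d$,*

$$B_\alpha(f,0)^2=\Theta\big(\alpha^{1-2/(d-k)}\big),\qquad\text{whereas}\qquad I_\alpha(f)\ge2\alpha .$$

## 4 OPEN PROBLEMS

The main question left open is dynamical. Theorem 1.4 gives a lower bound on the movement of every training method. For which targets does gradient descent come within a constant of it?

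Several technical questions remain as well. The transport here is randomized. Its deterministic relative, the heat-flow map of Kim & Milman (2012), is not exactly optimal (Lavenant & Santambrogio, 2022). Is it optimal up to a universal constant? The exponents $1<p<4$ other than $2$ are not treated here, and the factor $p^{3/2}$ may not be sharp. Finally, the lower bound for $p=2$ extends to log-concave initializations, and it would be good to know whether the upper bound does too.

## A DEFERRED PROOFS

Besides textbook facts about Gaussians and martingales, the proofs use four published results.

- **Talagrand's inequality** (Talagrand, 1996). For $N=\mathcal N(a,sI)$, one has $W_2(\mu,N)^2\le2s\,\mathrm{KL}(\mu\|N)$.
- **The evolution variational inequality** (Ambrosio et al., 2008, Theorems 11.1.4 and 11.2.8). The map $t\mapsto W_2(\mu_tG,G)^2$ is locally absolutely continuous on $(0,\infty)$ and tends to $W_2(\mu,G)^2$ as $t\to0$. For almost every $t$,
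$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}W_2(\mu_tG,G)^2\le-\mathbb E_G[\mu_t\ln\mu_t].$$
- **The Garsia–Neveu lemma** (Dellacherie & Meyer, 1982, Chapter VI). Let $A$ be continuous, adapted and increasing, with $A_0=0$. If $\mathbb E[A_1-A_T\mid\mathcal F_T]\le\mathbb E[Y\mid\mathcal F_T]$ for all stopping times $T$, then $\|A_1\|_q\le q\|Y\|_q$ for $q\ge1$.
- **The Burkholder–Davis–Gundy inequality** (Davis, 1976; Kallenberg & Sztencel, 1991). For $p\ge2$ and a continuous $\mathbb R^d$-valued martingale $\Delta$, one has $\|\Delta_1-\Delta_0\|_p\le C\sqrt p\,\|[\Delta]_1\|_{p/2}^{1/2}$. Here $[\Delta]$ is the sum of the coordinatewise quadratic variations.

The function $\psi$ is even and convex, and $\psi(z)/z^2$ is decreasing in $|z|$, with limit $1/2$ at zero and value $\psi(1)>0.386$ at one. Also $\Phi(y)=\psi(y-1)$ for $y\ge1$, while $(y-1)^2/2\le\Phi(y)\le(y-1)^2$ on $[0,1]$. Consequently,

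$$\psi(y-1)\le\Phi(y)\le3\psi(y-1)\quad(y\ge0),\qquad\psi(a+b)\le2\psi(a)+2\psi(b). \tag{A.1}$$

*Proof of Lemma 2.2.* Let $\mathcal S\subseteq\mathbb R^{md}$ be the closed set of weights with error at most $\epsilon$. If it is empty, the first claim is trivial. Otherwise $\widehat B:=\widehat B_\alpha(f,\epsilon)$ is $\alpha/\sqrt m$ times the distance from $(w_j)_j$ to $\mathcal S$, so it is $(\alpha/\sqrt m)$-Lipschitz in the initialization.

Let $\tau$ be a measurably chosen nearest point of $\mathcal S$. Let $\mu^\pm$ be the law of $\tau_i$, where $i$ is uniform among the indices with $s_i=\pm1$ and independent of the initialization. For $\nu=\frac\alpha2(\mu^+-\mu^-)$ one has $f_\nu=\mathbb EF(\cdot;\tau)$, which is within $\epsilon$ of $f$ by Jensen's inequality.

The pair $(w_i,\tau_i)$ couples $G$ with $\mu^\pm$. Therefore, using the Gaussian Poincaré inequality in the second step,

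$$B_\alpha(f,\epsilon)\le(\mathbb E\widehat B^2)^{1/2}\le\mathbb E\widehat B+\alpha/\sqrt m .$$

Gaussian concentration about the mean gives the first claim.

For the second claim, choose an admissible pair $\mu^\pm$ of cost at most $b$. Draw the pairs $(w_j,\tau_j)$ independently from optimal couplings of $G$ with $\mu^{s_j}$. Then $\mathbb EF(\cdot;\tau)=f_\nu$. Since $|\sigma(\tau_j^\top x)|\le|w_j^\top x|+|\tau_j-w_j|$, independence and Minkowski's inequality give

$$\mathbb E\|F(\cdot;\tau)-f_\nu\|_{L_2(P)}^2\le\frac{(\alpha+b)^2}{m}. \tag{A.2}$$

By two applications of Markov's inequality, with probability at least $1/2$ the scaled movement is at most $2b$ and the added error is at most $2(\alpha+b)/\sqrt m$. Thus the left side of the claim has a median of at most $2b$. It is again $(\alpha/\sqrt m)$-Lipschitz, and Gaussian concentration about the median finishes the proof. □

*Proof of Lemma 3.1.* Under $\mathbb P$, the process $Z'_r:=(X_r-rX_1)/(1-r)$ is a Brownian motion in the clock $\theta_r=r/(1-r)$, independent of $X_1$. Hence

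$$\frac{X_1-X_r}{1-r}=X_1-Z'_r$$

is a martingale in the filtration enlarged by $X_1$. Its projection $v_r$ is therefore an $(\mathcal F_r)$-martingale on $[0,1)$. It satisfies $\|v_r\|_2\le\|X_1\|_2+\sqrt{d\theta_r}$, which is integrable in $r$.

Let $\varphi_s$ be the density of $\mathcal N(0,sI)$. The density of a bridge with respect to Brownian motion gives

$$M_r=\int\frac{\varphi_{1-r}(y-X_r)}{\varphi_1(y)}\,\mathrm d\mu(y).$$

This is a positive continuous $\mathbb Q$-martingale on $[0,1)$, and its logarithmic gradient in $X_r$ is $v_r$. By Girsanov's theorem, $\beta$ is a $\mathbb P$-Brownian motion and

$$\mathbb E_{\mathbb Q}\Phi(M_r)=\mathbb E_{\mathbb P}\ln M_r=\frac12\int_0^r\mathbb E_{\mathbb P}|v_s|^2\,\mathrm ds .$$

The martingale property gives $\mathbb E_{\mathbb P}[v_r^\top v_s]=\mathbb E_{\mathbb P}|v_{\min(r,s)}|^2$. By Tonelli's theorem and the substitution $r=e^{-2t}$,

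$$\|X_1-\beta_1\|_2^2=2\int_0^1(1-r)\,\mathbb E_{\mathbb P}|v_r|^2\,\mathrm dr=4\int_0^1\mathbb E_{\mathbb Q}\Phi(M_r)\,\mathrm dr=8\int_0^\infty e^{-2t}\,\mathbb E_G[\mu_t\ln\mu_t]\,\mathrm dt .$$

This is at least $W_2(\mu,G)^2$ and at most $8\mathcal E(\mu)$. Integrating the evolution variational inequality gives $2\mathcal E(\mu)\le W_2(\mu,G)^2$, which proves part 1.

For part 2, use the strong Markov property under $\mathbb Q$ and the formula for $M$. Given $\mathcal F_T$, the $\mathbb P$-law of

$$s\mapsto\frac{X_{T+(1-T)s}-X_T}{\sqrt{1-T}}$$

is again a mixture of Brownian bridges. Its density process is $M_{T+(1-T)s}/M_T$, and its drift is $\sqrt{1-T}\,v_{T+(1-T)s}$. Apply part 1 to this process and multiply by $1-T$. □

*Proof of Corollary 3.2.* Every coupling of $G$ with a measure on $\mathcal S$ costs at least $\mathbb E\operatorname{dist}(w,\mathcal S)^2$, and a measurable nearest-point map attains this value. So the value equals $\min_\mu W_2(\mu,G)^2$ over measures on $\mathcal S$. Now apply Lemma 3.1. □

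*Proof of Lemma 3.3.* Assume $\lambda\ne0$. Let $\Lambda$ be the mixture of Brownian bridges with endpoint measure $\lambda$. Its density with respect to $\mathbb Q$ on $\mathcal F_r$ is $M_r=\lambda_t(X_r/\sqrt r)$, where $r=e^{-2t}$. This is a continuous martingale with $M_0\le1$.

Let $T$ be the first $r<1$ with $M_r=2$, and let $T=\infty$ if there is none. Define $\lambda^T$ and $G^T$ as in Lemma 3.1, applied to the normalization of $\lambda$. Put

$$\bar\mu:=\mathbb Q(X_1\in\cdot\,,\ T=\infty)+\mathbb E_{\mathbb Q}\big[\mathbb 1[T<1]\,\lambda^T\big].$$

This is a probability measure. Conditioning at $T$, where $M_T=2$, also gives

$$\begin{aligned}
G&=\mathbb Q(X_1\in\cdot\,,\ T=\infty)+\mathbb E_{\mathbb Q}\big[\mathbb 1[T<1]\,G^T\big],\\
\lambda&=\Lambda(X_1\in\cdot\,,\ T=\infty)+2\,\mathbb E_{\mathbb Q}\big[\mathbb 1[T<1]\,\lambda^T\big].
\end{aligned}$$

For $E\in\mathcal F_s$ and $s\le r<1$, one has $\Lambda(E,T>r)\le2\,\mathbb Q(E,T>r)$. Letting $r\uparrow1$ and applying the monotone class theorem shows that $\Lambda\le2\mathbb Q$ on $\{T=\infty\}$. Thus $\lambda\le2\bar\mu$.

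The decompositions of $\bar\mu$ and $G$ share their first term. By convexity of $W_2^2$ and Lemma 3.1,

$$W_2(\bar\mu,G)^2\le\mathbb E_{\mathbb Q}\big[\mathbb 1[T<1]\,W_2(\lambda^T,G^T)^2\big]\le4\int_0^1\mathbb E_{\mathbb Q}\big[\mathbb 1[T\le r]\,\Phi(M_r/2)\big]\,\mathrm dr .$$

Let $c_r:=\mathbb E_{\mathbb Q}\psi((M_r-1)_+)$. Doob's inequality for the submartingale $\psi((M_r-1)_+)$ gives $\mathbb Q(T\le r)\le c_r/\psi(1)$. Also $\Phi(y/2)\le1+\frac12\psi((y-1)_+)$ for $y\ge0$. The last integrand is therefore at most $3.1\,c_r$. Substituting $r=e^{-2t}$ and using $|\mathrm dr|\le2\,\mathrm dt$ completes the proof. □

*Proof of Lemma 3.4.* Suppose $\nu=\frac\alpha2(\mu^+-\mu^-)$. Then

$$\frac{\nu_t}\alpha=\frac{(\mu^+_t-1)-(\mu^-_t-1)}2,\qquad\frac{|\nu|_t}\alpha-1\le\frac{(\mu^+_t-1)+(\mu^-_t-1)}2 .$$

By convexity and eq. (A.1), each of the two terms inside the expectation in eq. (1.3) is at most $\frac12(\Phi(\mu_t^+)+\Phi(\mu_t^-))$. Lemma 3.1 then gives

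$$J_\alpha(\nu)^2\le\alpha^2\big(\mathcal E(\mu^+)+\mathcal E(\mu^-)\big)\le\frac{\alpha^2}2\big(W_2(\mu^+,G)^2+W_2(\mu^-,G)^2\big).$$

This proves the first inequality.

For the second, assume $J_\alpha(\nu)<\infty$. By Jensen's inequality, the integrand in eq. (1.3) is at least

$$\psi\big(\nu(\mathbb R^d)/\alpha\big)+\psi\big((|\nu|(\mathbb R^d)/\alpha-1)_+\big)$$

at every $t$. Hence $\nu(\mathbb R^d)=0$ and $|\nu|(\mathbb R^d)\le\alpha$.

Apply Lemma 3.3 to $\lambda=|\nu|/\alpha$, and put $\mu^\pm:=\bar\mu\pm\nu/(2\alpha)$. These are probability measures, and they represent $\nu$ at scale $2\alpha$. By eq. (A.1) and $\psi(z/2)\le\psi(z)/2$,

$$\Phi(\mu_t^\pm)\le6\,\Phi(\bar\mu_t)+3\,\psi(\nu_t/\alpha).$$

Lemmas 3.1 and 3.3 give $\mathcal E(\bar\mu)\le\frac{25}2\int_0^\infty\mathbb E_G\psi((\lambda_t-1)_+)\,\mathrm dt$. It follows that $\mathcal E(\mu^\pm)\le75J_\alpha(\nu)^2/\alpha^2$. One more use of Lemma 3.1 yields

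$$B_{2\alpha}(\nu)^2\le4\alpha^2\cdot8\cdot75\,J_\alpha(\nu)^2/\alpha^2\le50^2J_\alpha(\nu)^2 .\qquad\square$$

*Proof of Lemma 3.5.* Given $(w,u)$, the process $Z_r$ under $\mathbb Q$ and the process $Z_r-\theta_ru$ under $\mathbb P$ are Brownian motions in the clock $\theta_r$. By the Cameron–Martin formula, $\mathrm d\mathbb P/\mathrm d\mathbb Q=e^{\ell_r}$ on $\mathcal F_r\vee\sigma(w,u)$. In particular, $M_r=\mathbb E_{\mathbb Q}[e^{\ell_r}\mid\mathcal F_r]$.

The relative entropy between the two conditional laws of $(w,u)$ given $\mathcal F_r$ is therefore

$$K_r:=\mathbb E_{\mathbb P}[\ell_r\mid\mathcal F_r]-\ln M_r=\frac{\mathbb E_{\mathbb Q}[\Phi(e^{\ell_r})\mid\mathcal F_r]-\Phi(M_r)}{M_r}. \tag{A.3}$$

Let $\pi^r$ be the $\mathbb P$-law of $w$ given $\mathcal F_r$. The corresponding $\mathbb Q$-law is $G^r$. Data processing and Talagrand's inequality give $W_2(\pi^r,G^r)^2\le2(1-r)K_r$.

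Since $X_1=w+u$ under $\mathbb P$, also $W_2(\mu^r,\pi^r)^2\le\mathbb E_{\mathbb P}[|u|^2\mid\mathcal F_r]$. By Lemma 3.1 and the triangle inequality,

$$V_r\le8\,\mathbb E_{\mathbb P}[|u|^2\mid\mathcal F_r]+16(1-r)K_r .$$

It remains to bound $K_r$. The first form in eq. (A.3) gives $K_r\le1+h_r-\ln M_r$. There are three cases.

- *Case $M_r>2e$.* Here $\mathbb P(\ell_r\le1\mid\mathcal F_r)\le e/M_r\le1/2$, so $h_r\ge1/2$. Thus $K_r\le1+h_r\le3h_r$.

- *Case $M_r<1/2$.* Jensen's inequality gives
$$\ln2\le-\ln M_r\le\mathbb E_{\mathbb Q}[-\ell_r\mid\mathcal F_r]\le\sqrt{g_r}+g_r/2.$$
So $g_r\ge1/4$, and $K_r\le1+h_r+\sqrt{g_r}+g_r/2\le h_r+7g_r$.

- *Case $1/2\le M_r\le2e$.* For $\ell\le1$, one has $\Phi(e^\ell)\le1$ and $\Phi(e^\ell)=\ell^2\int_0^1ze^{\ell z}\,\mathrm dz\le\ell^2$. For $\ell>1$, one has $\Phi(e^\ell)\le\ell e^\ell$. Moreover,
$$\min\{\ell_r^2,1\}\le2(u^\top Z_r)^2+\min\{\theta_r^2|u|^4/2,\,1\}\le2(u^\top Z_r)^2+\theta_r|u|^2 .$$
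The second form in eq. (A.3) now gives $K_r\le(2g_r+M_rh_r)/M_r\le4g_r+h_r$. □

*Proof of Lemma 3.6.* **The bound on $h$.** Under $\mathbb P$, write $\ell_r=b_s+s/2$, where $s=\theta_r|u|^2$ and $b$ is a standard real Brownian motion independent of $u$. Define

$$\zeta:=\sup_{s>0}\ \frac{b_s+s/2}{s}\,\mathbb 1[b_s+s/2>1].$$

If $\zeta>z>1$, then some $s$ satisfies $b_s+s/2>\max\{1,zs\}\ge(1+zs)/2$. So $b$ crosses the line $\frac12+\frac{z-1}2s$, an event of probability $e^{-(z-1)/2}$. Hence $\|\zeta\|_q\le Cq$.

Since $(1-r)\theta_r\le1$, one has $(1-r)h_r\le\mathbb E_{\mathbb P}[\zeta|u|^2\mid\mathcal F_r]$. Doob's inequality and independence give the bound.

**The bound on $g$.** Work under $\mathbb Q$, and write

$$g_r=N_r+2\theta_r\,\mathbb E[|u|^2\mid\mathcal F_r],\qquad N_r:=\mathbb E\big[(u^\top Z_r)^2-\theta_r|u|^2\,\big|\,\mathcal F_r\big].$$

Doob's inequality handles the second summand. The process $N$ is a martingale, because it is the projection of a martingale in the filtration enlarged by $(w,u)$.

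To estimate $N$, let $r=e^{-2t}$ and $Y=\sqrt r\,w+\sqrt{1-r}\,\xi$, with $w,\xi\sim G$ independent. Let $O_t\phi(w):=\mathbb E_\xi\phi(Y)$ be the Ornstein–Uhlenbeck semigroup. For a field $A\in L_q(G)$ of symmetric matrices, define

$$\mathsf N_tA(y):=\theta_r\,\mathbb E\big[\langle A(w),\xi\xi^\top-I\rangle\ \big|\ Y=y\big].$$

These operators have two properties.

First, hypercontractivity bounds the $L_q$ norm of $\langle A,\xi\xi^\top-I\rangle$, for a fixed matrix $A$, by $\sqrt2(q-1)$ times the Frobenius norm of $A$. Since $\theta_r\le1/(2t)$,

$$t\,\|\mathsf N_tA\|_q\le q\,\|A\|_q. \tag{A.4}$$

Second, Gaussian integration by parts gives $\mathbb E_G[\phi\,\mathsf N_tA]=\mathbb E_G\langle A,\nabla^2O_t\phi\rangle$ for polynomials $\phi$. The operator $O_s$ is self-adjoint and $\nabla^2O_s=e^{-2s}O_s\nabla^2$, so $\mathsf N_{t+s}=e^{-2s}\mathsf N_tO_s$. Using this with $s=t$ and $s=3t$,

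$$\mathsf N_{2t}A=e^{-2t}\,\mathsf N_t(O_t-O_{3t})A+e^{4t}\,\mathsf N_{4t}A. \tag{A.5}$$

Put $t_j:=2^{-j}$, $n_j:=t_j\|\mathsf N_{t_j}A\|_q$ and $a_j:=\|(O_{t_j}-O_{3t_j})A\|_q$. Since $e^{1/4}/2<2/3$, eqs. (A.4) and (A.5) give

$$n_2\le q\|A\|_q,\qquad n_j\le2q\,a_{j+1}+\tfrac23\,n_{j-1}\quad(j\ge3).$$

Consider the linear map $A\mapsto((O_{t_j}-O_{3t_j})A)_j$. It has norm at most $2$ from $L_\infty$ to $\ell_\infty(L_\infty)$. It has norm at most $\sqrt2$ from $L_2$ to $\ell_2(L_2)$, because on Hermite degree $k$ the following sum telescopes:

$$\sum_j(e^{-kt_j}-e^{-3kt_j})^2\le\sum_j(e^{-kt_j}-e^{-4kt_j})\le2 .$$

Riesz–Thorin interpolation gives $\|(a_j)\|_{\ell_q}\le2\|A\|_q$. Unrolling the recursion and applying Young's inequality then yields

$$\|(n_j)_{j\ge2}\|_{\ell_q}\le15q\,\|A\|_q .$$

Now take $A(w):=\mathbb E[uu^\top\mid w]$. Then $\|A\|_q\le\|u\|_{2q}^2$, and $N_r=\mathsf N_tA(X_r/\sqrt r)$ by the Markov property. Let $r_j:=e^{-2t_j}$. Every $r\in(0,1)$ has some $j\ge2$ with $r\le r_j$ and $1-r\le4t_j$. By Doob's inequality,

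$$\mathbb E\sup_r\big((1-r)|N_r|\big)^q\le\sum_{j\ge2}(4t_j)^q\,\mathbb E\sup_{r\le r_j}|N_r|^q\le8^q\sum_{j\ge2}n_j^q\le\big(120q\,\|u\|_{2q}^2\big)^q .\qquad\square$$

*Proof of Theorem 1.6.* The first display is Lemma 3.1. For the second, put $q:=p/2\ge2$, and choose the coupling in Section 3.3 so that $\|u\|_p=W_p(\mu,G)$.

Every $\mathbb P$-martingale of $(\mathcal F_r)_{r<1}$ has a continuous version, since multiplying it by $M$ gives a Brownian martingale. So $V$ is continuous, and $V^*:=\sup_{r<1}V_r$ may be computed over rational times.

Fix $z>0$ and a finite set of rational times. Let $T$ be the first of these times at which both $(1-r)g_r>z$ and $M_r\le2e$ hold. Then

$$\mathbb P(T<\infty)=\mathbb E_{\mathbb Q}\big[M_T\mathbb 1[T<\infty]\big]\le2e\,\mathbb Q\Big(\sup_r(1-r)g_r>z\Big).$$

Exhaust the rationals and integrate in $z$. Combined with Lemmas 3.5 and 3.6 and Doob's inequality, this gives

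$$\|V^*\|_{L_q(\mathbb P)}\le Cp\,W_p(\mu,G)^2. \tag{A.6}$$

All remaining norms are under $\mathbb P$. Apply the Garsia–Neveu lemma to $A_r=2\int_0^r(1-s)|v_s|^2\,\mathrm ds$ with $Y=V^*$. It gives

$$S_p(\mu)^2\le q\|V^*\|_q\le Cp^2\,W_p(\mu,G)^2,$$

which is the leftmost inequality.

Next consider the martingale

$$\Delta_r:=\mathbb E[X_1-\beta_1\mid\mathcal F_r]=\int_0^rv_s\,\mathrm ds+(1-r)v_r .$$

It extends continuously to $\Delta_1=X_1-\beta_1$, since this variable is determined by the path on $[0,1)$. The increment $\Delta_1-\Delta_T$ is $\int_T^1v_r\,\mathrm dr$ minus its conditional mean. By Lemma 3.1,

$$\mathbb E\big[[\Delta]_1-[\Delta]_T\,\big|\,\mathcal F_T\big]\le V_T,\qquad|\Delta_0|^2\le V_0 .$$

The Garsia–Neveu lemma gives $\|[\Delta]_1\|_q\le q\|V^*\|_q$. The Burkholder–Davis–Gundy inequality then gives

$$\|X_1-\beta_1\|_p\le Cp\,\|V^*\|_q^{1/2}.$$

By eq. (A.6), the right side is at most $Cp^{3/2}W_p(\mu,G)$. Since $V_r\le\mathbb E[A_1\mid\mathcal F_r]$, Doob's inequality shows that it is also at most $CpS_p(\mu)$. Finally, $W_p(\mu,G)\le\|X_1-\beta_1\|_p$ because $(\beta_1,X_1)$ is a coupling. □

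*Proof of Corollary 3.7.* For part 1, choose an admissible pair with $S_p(\mu^\pm)\le S$. Draw the pairs $(w_j,\tau_j)$ independently from the Föllmer couplings. Theorem 1.6 gives $\|\tau_j-w_j\|_p\le CpS$. By Markov's inequality, each node moves more than $e$ times this bound with probability at most $e^{-p}\le\delta/m$.

Also $\|\tau_j-w_j\|_2=S_2(\mu^{s_j})\le S$, so eq. (A.2) holds with $b=\alpha S$. Markov's inequality bounds the error, and a union bound finishes part 1.

For part 2, choose the promised weights measurably when they exist, and set $\tau=w$ otherwise. Define $\mu^\pm$ as in the proof of Lemma 2.2. Then $W_p(\mu^\pm,G)\le R$, so $S_p(\mu^\pm)\le CpR$.

The initial network has mean zero, and eq. (A.2) gives $\mathbb E\|F(\cdot;w)\|_{L_2(P)}^2\le\alpha^2/m$. By Cauchy–Schwarz on the failure event,

$$\|\mathbb EF(\cdot;\tau)-f\|_{L_2(P)}\le\epsilon+\delta\|f\|_{L_2(P)}+\alpha\sqrt{\delta/m}.\qquad\square$$

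*Proof of Proposition 3.8.* In this proof, constants may depend on $d$. Let $n:=d-k\ge3$ and $E:=\mathbb R^k\times\{0\}$. Let $\nu^0$ be $\sqrt{2\pi}$ times the standard Gaussian law on $E$. Then $f=f_{\nu^0}$ and $\int|w|\,\mathrm d\nu^0\ge2$.

**Upper bound.** Choose $a_0,a_1$ so that the radial measure $\nu^1:=(a_0+a_1|w|)G$ has mass $-\sqrt{2\pi}$ and satisfies $\int|w|\,\mathrm d\nu^1=0$. This is possible because $|w|$ has positive variance. Rotational symmetry gives $f_{\nu^1}=0$, so $\nu:=\nu^0+\nu^1$ represents $f$ and has total mass zero. Put $a:=|\nu|(\mathbb R^d)$, and assume $\alpha\ge a$.

A Gaussian integral gives $\|\nu^0_t\|_2^2=2\pi(1-e^{-4t})^{-n/2}$. Hence $\||\nu|_t\|_2^2=O(t^{-n/2})$ for $t\le1$. Using $\psi(z)\le|z|\ln(1+|z|)$ and Jensen's inequality, the times $t\le1$ contribute to $J_\alpha(\nu)^2$ at most

$$2\alpha a\int_0^1\ln\Big(1+\frac{\||\nu|_t\|_2^2}{a\alpha}\Big)\mathrm dt=O(\alpha^{1-2/n}).$$

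The last step substitutes $t=\alpha^{-2/n}s$ and uses $n\ge3$.

The times $t\ge1$ contribute at most $\frac12\int_1^\infty\big(\|\nu_t\|_2^2+\||\nu|_t-a\|_2^2\big)\,\mathrm dt$. This is $O(1)$ by the spectral gap of the semigroup. Lemma 3.4, applied at scale $\alpha/2$, gives the upper bound.

**Every representation charges $E$.** Every smooth even function on the sphere is the cosine transform of a continuous even function (Schneider, 2014, §3.5). So if $\phi$ is even, 1-homogeneous and smooth away from $0$, there is a continuous $\chi$ with

$$\phi(w)=\int\sigma(w^\top x)\chi(x)\,\mathrm dP(x).$$

Suppose $f=g+f_\nu$, where $g$ has NTK transport mapping $\mathcal T\in L_2(G)$. Integrating this identity against $\chi\,\mathrm dP$ gives

$$\int\phi\,\mathrm d\nu^0=\mathbb E_G[\mathcal T^\top\nabla\phi]+\int\phi\,\mathrm d\nu .$$

Take $\phi$ to be $|w|$ times an even angular cutoff that equals $1$ on $E$, vanishes at angles above $\eta$ from $E$, and has slope $O(1/\eta)$. Then $\|\nabla\phi\|_2^2=O(\eta^{n-2})$. Letting $\eta\to0$ gives

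$$\int_E|w|\,\mathrm d\nu\ge2 .$$

In particular, $I_\alpha(f)\ge2\alpha$.

**Lower bound.** Take $g=0$ and $\nu=\frac\alpha2(\mu^+-\mu^-)$ in the last display. Every coupling $(w,w+u)$ of $G$ with $\mu^+$ then satisfies

$$\mathbb E\big[|w+u|\,\mathbb 1[w+u\in E]\big]\ge4/\alpha .$$

Write $w=(w',w'')\in\mathbb R^k\times\mathbb R^n$, put $y:=1+|w'|$, and let $\eta\in(0,1]$. On the event $w+u\in E$, one has $|w''|\le|u|$ and $|w+u|\le y+|u|$. There are two possibilities on this event.

- If $|u|>\eta\sqrt y$, then $|w+u|\le2|u|^2/\eta^2$.
- Otherwise $|w+u|\le2y$ and $|w''|\le\eta\sqrt y$.

Since $w'$ and $w''$ are independent, $4/\alpha\le c\,\eta^n+2\|u\|_2^2/\eta^2$ for a constant $c$. For large $\alpha$, choose $\eta=(c\alpha)^{-1/n}$. This gives $\|u\|_2^2=\Omega(\alpha^{-1-2/n})$, and therefore $B_\alpha(f,0)^2=\Omega(\alpha^{1-2/n})$. □

*Proof of Theorem 1.4.* Lemma 3.4 gives $J\le B_\alpha(f,\epsilon)$ and $B_{2\alpha}(f,\epsilon)\le50J$. The lower bound then follows from the first part of Lemma 2.2.

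The upper bound is trivial if $J=\infty$. Otherwise, apply the second part of Lemma 2.2 at scale $2\alpha$ with $b=50J+\alpha/\sqrt m$. The added error is at most $(6\alpha+100J)/\sqrt m$, and the movement is at most $100J+2\rho$. A union bound over the two events completes the proof. □
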